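\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\su}[1]{^{(#1)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof that DeepWalk Recovers Communities in Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk embeds the vertices of a graph by running gradient descent on a nonconvex objective built from random walks. Harker and Bhaskara showed that, on a stochastic block model, a one-dimensional embedding trained from a small random start recovers almost all of each community. We give a short proof of this theorem that uses no perturbation theory for eigenvalues or eigenvectors. We project the iterates onto a fixed space of block-constant vectors and show, with one telescoping sum and Markov's inequality, that the projection keeps its initial direction. The argument applies to the original algorithm and parameters, and it extends recovery from expected degree $n^{\rho}$ with $\rho>1/3$ to every $\rho>0$. It also corrects a scale factor in the published iteration count.
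\end{abstract}

\section{Introduction}

DeepWalk \cite{perozzi} learns vectors for the vertices of a graph by fitting a softmax model to the frequencies with which vertices appear near each other on random walks. Much of its theory replaces training by a matrix factorization \cite{levy,qiu}, which can then be shown to recover the communities of a stochastic block model (SBM) \cite{zhang,barot}. Other work describes the minimizers of the objective \cite{hb23,davison}. Neither approach says what gradient descent finds.

Harker and Bhaskara \cite{hb24} gave a recovery guarantee for gradient descent itself. They linearize the update near the origin and locate the eigenvalues of the resulting matrix with Weyl's theorem. Three inductions then control the growth of the iterate in the top eigenspace of that matrix, its size outside the eigenspace, and its direction inside it. The Davis--Kahan theorem relates this eigenspace to the communities. More recently, Zhou et al.\ \cite{zhou} use a similar linearization for change-point detection, and \cite{traj} studies the trajectory under a spectral gap assumption, with attention to negative sampling. (We know \cite{traj} only from its abstract.) We are not aware of a shorter proof of the theorem of \cite{hb24}.

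Here we ask: \emph{can the iterates be compared directly with the true communities, without passing through the eigenspaces of a noisy matrix?} The obstacle is one of scale. Only about an $n^{-1/2}$ fraction of the initial norm points along the communities, while the graph perturbs the update by a much larger relative amount. A bound in operator norm therefore allows the noise to erase the signal. We observe that the noise enters the signal through matrices of constant rank that do not depend on the initialization. Such matrices also see only an $n^{-1/2}$ fraction of the initial norm, so the two factors cancel.

Several of our ingredients are borrowed. The linearization, and the plan of showing that a random initial gap between community means persists, come from \cite{hb24}. Jaffe et al.\ \cite{jaffe} had earlier expanded the word2vec objective near the origin. St\"oger and Soltanolkotabi \cite{stoger} compare gradient descent from a small start with the power method. Chen et al.\ \cite{chen} split the iterates along the ground truth in phase retrieval and control a weak initial signal through near-independence. That power iteration can separate several clusters in one dimension appears in \cite{lin,becchetti}.

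\subsection{Our Results}\label{sec:results}

The graph has $K$ communities of equal size. Edges appear with probability $p$ inside a community and $q$ across communities, where $p>q\ge n^{\rho-1}$ and $\rho\in(0,1)$.

\begin{theorem}[Informal]\label{thm:informal}
Fix $K$ and $\rho$, and let $q/p$ be bounded away from $1$. Train a one-dimensional DeepWalk embedding by gradient descent, from a random point of small enough norm and with a small enough learning rate. With high probability, sorting the vertices by their embeddings recovers a $1-o(1)$ fraction of every community.
\end{theorem}

Theorems~\ref{thm:cluster}, \ref{thm:sep} and~\ref{thm:recovery} are the formal statements. They give the clustering, separation and recovery guarantees of \cite[Theorems 3.8, 3.10 and 3.11]{hb24}, with the same or better constants. Recovery no longer needs $\rho>1/3$. Our hypothesis on the co-occurrence matrix is weaker than the one in \cite{hb24}, and we verify it for the SBM. That verification uses the matrix Bernstein inequality, the only non-elementary result we quote.

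Two points in the original statement need care. First, \cite[Section 3.1]{hb24} takes the second eigenvalue $\lambda$ of the ideal co-occurrence matrix to be $\Theta(1/n)$. This is equivalent to $q/p$ being bounded away from $1$, so we make that condition explicit. Some such condition is necessary, since for tiny $p-q$ the graph carries almost no information about the communities. Second, the iteration bound $t_f<4\log(n/\Delta)/\eta$ of \cite{hb24} cannot hold as printed, because the co-occurrence matrix there has norm $\Theta(1/n)$. We prove it with $\eta\lambda$ in place of the learning rate $\eta$, which is the printed bound once the matrix is rescaled to have $\lambda=1$. The remark after Proposition~\ref{prop:output} shows that this change is forced.

\section{Background}

\subsection{Basic Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\one$ for the all-ones vector, $\one_S$ for the indicator of a set $S$, and $J=\one\one^\top$. For an $n\times n$ matrix $X$, let
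\[
D_X=\operatorname{diag}(X\one),\qquad \cS(X)=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad\text{so that }\norm{\cS(X)}=\norm{X}.
\]
Throughout, $n$ is sufficiently large, and ``with high probability'' means with probability $1-o(1)$.

\subsection{The DeepWalk Algorithm}

\paragraph{The co-occurrence matrix.} Let $A$ be the adjacency matrix of the graph. Fix a walk length $L$ and a window size $T$ with $1\le T<L$. As in \cite{hb24}, we use the co-occurrence counts per walk, in the limit of many stationary walks:
\begin{equation}\label{eq:C}
C=\frac{2}{\one^\top A\one}\sum_{t=1}^T(L-t)\,D_A\,(D_A^{-1}A)^t .
\end{equation}

\paragraph{The embeddings.} The node and context embeddings $x,y\in\R^n$ form a vector $w=(x,y)\in\R^{2n}$. The objective is $-\sum_{i,j}C_{ij}\log Q_{ij}$, where $Q_{ij}=e^{x_iy_j}/\sum_k e^{x_iy_k}$. Writing $Q\su t$ for this matrix at $w\su t$, a gradient step is
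\begin{equation}\label{eq:gd}
w\su{t+1}=w\su t+\eta\,\cS\big(C-D_CQ\su t\big)\,w\su t .
\end{equation}

\subsection{Stochastic Block Models}

The vertices are split into communities $V_1,\dots,V_K$ of size $n/K$, where $K\ge2$. Edges are independent, with probabilities $p$ and $q$ as above. Put
\[
\bar d=\frac nK\big(p+(K-1)q\big)\ge n^\rho,\qquad \theta=\frac{p-q}{p+(K-1)q}.
\]
We treat $K,L,T,\rho$ as constants and take $\theta$ to be bounded below by a positive constant.

Let $U\subset\R^n$ be the space of vectors that are constant on each community and sum to zero. It has dimension $K-1$, and $\Gamma$ denotes the orthogonal projection onto it. The matrix with entries $p$ on the diagonal blocks and $q$ elsewhere is then $\overline A=\bar d\,(J/n+\theta\Gamma)$.

\section{Analysis}

The analysis has three parts. We first collect all sources of error into one small parameter. We then follow the iterates and identify the direction of the output. Finally, we read off the three guarantees from that direction.

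\subsection{Co-occurrence Structure and Algorithm}\label{sec:structure}

Substituting $\overline A$ for $A$ in \eqref{eq:C}, and using $J\Gamma=0$, gives the ideal co-occurrence matrix
\begin{equation}\label{eq:Cbar}
\overline C=\lambda_1\frac Jn+\lambda\Gamma,\qquad
\lambda_1=\frac2n\sum_{t=1}^T(L-t),\qquad
\lambda=\frac2n\sum_{t=1}^T(L-t)\theta^t .
\end{equation}
Both $\lambda_1$ and $\lambda$ are $\Theta(1/n)$. We need only one property of $C$.

\begin{assumption}\label{ass}
For a constant $c$, we have $\norm{C-\overline C}\le c\,n^{-1-\rho/2}\sqrt{\log n}$.
\end{assumption}

Assumption 3.2 of \cite{hb24} is the same bound without the factor $\sqrt{\log n}$. The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
For a suitable $c$, a graph drawn from the SBM satisfies Assumption~\ref{ass} with high probability.
\end{lemma}

From now on $C$ is a fixed matrix satisfying Assumption~\ref{ass}, and probabilities refer to the initialization. Algorithm~\ref{alg} is the procedure of \cite{hb24}, where $\eps=n^{-2/3}$. Since $1/\lambda=\Theta(n)$, every bounded learning rate is allowed. Our estimates are uniform in $\eta$ and $\eps$.

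\begin{algorithm}[ht]
\caption{DeepWalk gradient descent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $C$; learning rate $0<\eta\le1/\lambda$; radius $0<\eps\le n^{-2/3}$; growth factor $\Delta=n^{1/6}$.
\STATE Draw a standard Gaussian vector in $\R^{2n}$ and rescale it to norm $\eps$ to get $w\su0$.
\STATE Apply \eqref{eq:gd} until the first time $t_f$ at which $\norm{w\su{t_f}}\ge\eps\Delta$.
\STATE {\bfseries Return:} $w\su{t_f}$.
\end{algorithmic}
\end{algorithm}

Define the effective step $h$, the time horizon $N$, the relative error $\delta$ and the accumulated error $\tau$ by
\[
h=\eta\lambda\in(0,1],\qquad N=\Big\lceil\frac{\log_2n}{h}\Big\rceil,\qquad
\delta=\frac{\norm{C-\overline C}+2n^{-1/3}\norm C}{\lambda},\qquad \tau=Nh\delta .
\]
Then $(1+h)^N\ge2^{hN}\ge n$. Also $Nh\le1+\log_2n$, so $\tau=O(n^{-\rho/2}\log^{3/2}n+n^{-1/3}\log n)$. In particular,
\begin{equation}\label{eq:tau}
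\tau\log^2n\to0,\qquad\text{and}\qquad \tau\Delta\to0\ \text{ if }\rho>1/3 .
\end{equation}

\subsection{Linear Approximation of Gradient Update}\label{sec:linear}

The linear part of the update, and its ideal version, are
\[
M=I+\eta\,\cS\big(C(I-J/n)\big),\qquad \overline M=I+h\,\cS(\Gamma).
\]

\begin{lemma}\label{lem:linear}
We have $\norm{M-\overline M}\le h\delta$. For every $t<t_f$,
\[
w\su{t+1}=Mw\su t+e\su t\qquad\text{with}\qquad \norm{e\su t}\le h\delta\,\eps/\sqrt n .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\overline C(I-J/n)=\lambda\Gamma$. For the second, let $w=(x,y)$ satisfy $r:=\norm w^2\le1$. Since $|x_iy_j|\le r/2$ for all $i,j$, we have $e^{-r}\le nQ_{ij}\le e^r$, and so $|Q_{ij}-1/n|\le2r/n$. Each row of $Q-J/n$ thus has norm at most $2r/\sqrt n$, which gives
\begin{equation}\label{eq:softmax}
\norm{D_C(Q-J/n)}_F\le\norm{C\one}\cdot2r/\sqrt n\le2\norm C\,\norm w^2 .
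\end{equation}
Because $D_CJ=CJ$, the error in the update is $e\su t=-\eta\,\cS\big(D_C(Q\su t-J/n)\big)w\su t$. For $t<t_f$ we have $\norm{w\su t}<\eps\Delta\le1$. Using $\eps^2\Delta^3\le n^{-5/6}$, we get
\[
\norm{e\su t}\le2\eta\norm C(\eps\Delta)^3\le2\eta\, n^{-1/3}\norm C\cdot\eps/\sqrt n\le h\delta\,\eps/\sqrt n.\qedhere
\]
\end{proof}

The ideal update is $\overline M(x,y)=(x+h\Gamma y,\;y+h\Gamma x)$. For $u\in U$, it multiplies $(u,u)$ by $1+h$ and $(u,-u)$ by $1-h$. It fixes every vector orthogonal to all of these. Let $\Pi$ be the orthogonal projection onto $\{(u,u):u\in U\}$, which has rank $K-1$. Then, for all $w$,
\begin{equation}\label{eq:ideal}
\norm{\overline M}=1+h,\qquad \Pi\overline M=(1+h)\Pi,\qquad \norm{(I-\Pi)\overline Mw}\le\norm{(I-\Pi)w}.
\end{equation}
We call $\Pi w\su t$ the \emph{signal}. The rest of the iterate stays far below the stopping radius.

\begin{lemma}\label{lem:rest}
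For every $t\le\min(t_f,N)$, we have $\norm{(I-\Pi)w\su t}\le\eps+2\tau\eps\Delta$.
\end{lemma}

\begin{proof}
For $s<t_f$, Lemma~\ref{lem:linear} gives $\norm{w\su{s+1}-\overline Mw\su s}\le2h\delta\eps\Delta$. By \eqref{eq:ideal}, each step increases $\norm{(I-\Pi)w\su s}$ by at most this amount. The initial value is at most $\eps$.
\end{proof}

The next lemma is the main step. It says that the signal grows at the ideal rate and barely turns.

\begin{lemma}\label{lem:signal}
With high probability, $\norm{\Pi w\su0}\ge\eps/(\sqrt n\log n)$ and, simultaneously for all $t\le\min(t_f,N)$,
\[
\big\lVert(1+h)^{-t}\,\Pi w\su t-\Pi w\su0\big\rVert\le\frac{\norm{\Pi w\su0}}{\log n}.
\]
\end{lemma}

\begin{proof}
The first claim is the standard small-ball bound (Lemma~\ref{lem:ball}), applied to $w\su0/\eps$ and any unit vector in the range of $\Pi$. It fails with probability at most $\sqrt2/\log n$.

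Put $B=M/(1+h)$. By Lemma~\ref{lem:linear} and \eqref{eq:ideal}, we have $\norm{\Pi B-\Pi}\le h\delta$, and $\norm{B^s}\le(1+h\delta)^N\le e^\tau\le2$ for $s\le N$. Unroll the recursion of Lemma~\ref{lem:linear} and telescope $\Pi B^t-\Pi$ to get
\[
(1+h)^{-t}\,\Pi w\su t-\Pi w\su0=\sum_{s<t}(\Pi B-\Pi)B^sw\su0+\sum_{s<t}\frac{\Pi B^{t-1-s}e\su s}{(1+h)^{s+1}} .
\]
For every $t\le\min(t_f,N)$, the norm of the right side is at most
\[
Z:=\sum_{s<N}\big\lVert(\Pi B-\Pi)B^sw\su0\big\rVert+\frac{2\tau\eps}{\sqrt n}.
\]
Each matrix $X=(\Pi B-\Pi)B^s$ is deterministic, has rank less than $K$, and has norm at most $2h\delta$. Since $w\su0$ is uniform on the sphere of radius $\eps$ in $\R^{2n}$,
\[
\E\norm{Xw\su0}\le\big(\E\norm{Xw\su0}^2\big)^{1/2}=\frac{\eps\norm X_F}{\sqrt{2n}}\le\sqrt{2K}\,h\delta\,\frac{\eps}{\sqrt n}.
\]
Hence $\E Z\le(\sqrt{2K}+2)\,\tau\eps/\sqrt n$. By Markov's inequality and \eqref{eq:tau}, with high probability $Z\le\eps/(\sqrt n\log^2n)$. Together with the first claim, this proves the second.
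\end{proof}

\subsection{Convergence Analysis}\label{sec:convergence}

Write $w=(x,y)$ for the output of Algorithm~\ref{alg}. Let $\mu_{V_k}$ be the mean of $x$ over $V_k$, and let $\mu\in\R^n$ equal $\mu_{V_k}$ on $V_k$. The initial signal is a positive multiple of $(u,u)$, where
\[
u=\frac{\Gamma(x\su0+y\su0)}{\norm{\Gamma(x\su0+y\su0)}} .
\]
This is a normalized isotropic Gaussian vector in $U$, so it is uniform on the unit sphere of $U$.

\begin{proposition}\label{prop:output}
With high probability, $t_f\le N<4\log(n/\Delta)/(\eta\lambda)$, and
\[
\norm{x-\mu}\le\Big(\frac1\Delta+2\tau\Big)\norm w,\qquad\qquad
\Big\lVert\frac{\sqrt2\,x}{\norm w}-u\Big\rVert=o(1).
\]
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem:signal}. If the algorithm had not stopped by time $N$, then
\[
\norm{w\su N}\ge\tfrac12(1+h)^N\norm{\Pi w\su0}\ge\frac{\eps\sqrt n}{2\log n}>\eps\Delta,
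\]
which is a contradiction. So $t_f\le N$, and $Nh\le1+\log_2n<4\log(n/\Delta)$.

The first half of $\Pi w$ is constant on communities, and $\mu$ is the closest such vector to $x$. By Lemma~\ref{lem:rest} and $\norm w\ge\eps\Delta$,
\[
\norm{x-\mu}\le\norm{(I-\Pi)w}\le(1/\Delta+2\tau)\norm w .
\]
This also shows that the angle between $w$ and $\Pi w$ is $o(1)$. By Lemma~\ref{lem:signal}, so is the angle between $\Pi w$ and $(u,u)$. Thus $w/\norm w$ is within $o(1)$ of $(u,u)/\sqrt2$, and we take the first $n$ coordinates.
\end{proof}

\paragraph{Remark.} The bound on $t_f$ has the right order. By \eqref{eq:softmax}, each step multiplies the norm of the iterate by at most $1+3\eta\norm C$. Every initialization therefore has $t_f\ge\log\Delta/(3\eta\norm C)=\Omega(n\log n/\eta)$.

\medskip
The three guarantees follow. The first bounds the spread within communities.

\begin{theorem}[Clustering]\label{thm:cluster}
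Let Assumption~\ref{ass} hold with $\rho\in(1/3,1)$. With high probability, the output of Algorithm~\ref{alg} satisfies
\[
\norm{x-\mu}\le\big(\sqrt2+o(1)\big)\frac{\norm x}{\Delta}\le\frac{5\norm x}{\Delta}.
\]
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:output}, we have $\tau=o(1/\Delta)$ by \eqref{eq:tau}, and $\norm w=(\sqrt2+o(1))\norm x$ because $\norm u=1$.
\end{proof}

The second bounds the gaps between communities.

\begin{theorem}[Separation]\label{thm:sep}
Let Assumption~\ref{ass} hold with $\rho\in(0,1)$, and fix $\beta\in(0,1)$. With probability at least $1-\beta-o(1)$, the output of Algorithm~\ref{alg} satisfies
\[
|\mu_{V_k}-\mu_{V_l}|\ge\frac{\beta\norm w}{K^2\sqrt n}\qquad\text{for all }k\ne l .
\]
In particular, with probability at least $0.9$, all these gaps are at least $\eps\Delta/(20K^2\sqrt n)$.
\end{theorem}

\begin{proof}
The vector $v_{kl}=\sqrt{K/(2n)}\,(\one_{V_k}-\one_{V_l})$ is a unit vector in $U$. By Proposition~\ref{prop:output}, with high probability
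\[
\mu_{V_k}-\mu_{V_l}=\sqrt{2K/n}\,\iprod{x,v_{kl}}=\sqrt{K/n}\;\norm w\,\big(\iprod{u,v_{kl}}+o(1)\big)\qquad\text{for all }k\ne l.
\]
Apply Lemma~\ref{lem:ball} in $U$ with $\alpha=2\beta K^{-5/2}$. Except with probability $\binom K2\alpha\sqrt K\le\beta$, all pairs have $|\iprod{u,v_{kl}}|>\alpha$. For large $n$ the $o(1)$ term is at most $\alpha/2$ in absolute value, which gives the bound. For the last claim, take $\beta=1/20$.
\end{proof}

To recover the communities, sort the vertices by $x_j$, breaking ties arbitrarily, and cut the list into $K$ consecutive groups of size $n/K$.

\begin{theorem}[Recovery]\label{thm:recovery}
Let Assumption~\ref{ass} hold with $\rho\in(0,1)$. With high probability, Algorithm~\ref{alg} stops after fewer than $4\log(n/\Delta)/(\eta\lambda)$ steps and, after relabeling, the $k$th group contains a $1-o(1)$ fraction of $V_k$ for every $k$.
\end{theorem}

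\begin{proof}
Fix $\beta$ and work on the events of Proposition~\ref{prop:output} and Theorem~\ref{thm:sep}. Put $g=\beta\norm w/(K^2\sqrt n)$. Call vertex $j$ \emph{good} if $|x_j-\mu_j|<g/2$; such a vertex is closer to the mean of its own community than to any other mean. The number $b$ of vertices that are not good satisfies
\begin{equation}\label{eq:bad}
b\le\frac{4\norm{x-\mu}^2}{g^2}\le\frac{4K^4}{\beta^2}\Big(\frac1\Delta+2\tau\Big)^2n\le\frac n{\log n}
\end{equation}
for large $n$, by \eqref{eq:tau}.

Label the communities in increasing order of their means. The good vertices then appear in the sorted list in the order of their communities. So a good vertex of $V_k$ has rank in $\big((k-1)n/K-b,\;kn/K+b\big]$. At most $2b$ of these ranks lie outside the $k$th group, which therefore misses at most $3b\le3n/\log n$ vertices of $V_k$. This conclusion has probability at least $1-\beta-o(1)$ for every fixed $\beta$, and hence probability $1-o(1)$.
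\end{proof}

The initialization is independent of the graph, so Lemma~\ref{lem:conc} and Theorem~\ref{thm:recovery} prove Theorem~\ref{thm:informal}.

\paragraph{Remark.} For $\rho>1/3$ and fixed $\beta$, \eqref{eq:bad} bounds the lost fraction of each community by $O(K^5n^{-1/3})$, the rate in \cite{hb24}. Also, Sections~\ref{sec:linear} and~\ref{sec:convergence} use the lower bound on $\theta$ in their proofs only through \eqref{eq:tau}. Since $\lambda\ge2\theta/n$, Theorems~\ref{thm:sep} and~\ref{thm:recovery} remain true when $\theta\to0$, provided $\theta\ge(n^{-\rho/2}+n^{-1/3})\log^4n$.

\section{Conclusion}

On a symmetric block model, the output of DeepWalk from a small start has a simple description. Add the initial node and context vectors, average the sum over each community, and subtract the overall mean. Up to scaling and a vanishing relative error, the result is the learned embedding. Proving this requires only the spectrum of the ideal update and a moment bound on how the noise acts on the random start. As in \cite{hb24}, the analysis ends while the embedding is still small, and it does not describe the later, nonlinear phase of training.

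\appendix

\section{Proof From Section~\ref{sec:structure}}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $e_1,\dots,e_n$ be the standard basis. Whether or not loops are allowed, $A-\overline A$ and $D_A-\bar dI$ agree, up to diagonal matrices of norm at most $1$, with
\[
\sum_{i<j}(A_{ij}-\overline A_{ij})(e_ie_j^\top+e_je_i^\top)\qquad\text{and}\qquad
\sum_{i<j}(A_{ij}-\overline A_{ij})(e_ie_i^\top+e_je_j^\top).
\]
In each sum the terms are independent, centered and of norm at most $1$. Their expected squares add up to a diagonal matrix with entries at most $\bar d$. Put $\sigma=\sqrt{(\log n)/\bar d}\le n^{-\rho/2}\sqrt{\log n}$. Theorem~\ref{thm:bernstein} with $v=\bar d$ and $s=3\sigma\bar d$ shows that, with probability $1-O(1/n)$,
\[
A/\bar d=\overline A/\bar d+O(\sigma),\qquad D_A/\bar d=I+O(\sigma)
\]
in spectral norm. The second estimate also gives $(D_A/\bar d)^{-1}=I+O(\sigma)$ and $\one^\top A\one=n\bar d\,(1+O(\sigma))$. Since $\norm{\overline A/\bar d}=1$ and $L,T$ are constants, substitution in \eqref{eq:C} yields
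\[
nC=2\sum_{t=1}^T(L-t)(\overline A/\bar d)^t+O(\sigma)=n\overline C+O(\sigma).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

\begin{theorem}[Matrix Bernstein inequality, {\cite[Theorem 1.4]{tropp}}]\label{thm:bernstein}
Let $X_1,\dots,X_m$ be independent, centered, symmetric $n\times n$ random matrices with $\norm{X_k}\le1$ and $\norm{\sum_k\E X_k^2}\le v$. For every $s>0$,
\[
\Pr\Big[\big\lVert\textstyle\sum_kX_k\big\rVert\ge s\Big]\le2n\exp\Big(-\dfrac{s^2/2}{v+s/3}\Big).
\]
\end{theorem}

\begin{lemma}[Small-ball bound]\label{lem:ball}
Let $\xi$ be uniform on the unit sphere of $\R^m$, let $v$ be a fixed unit vector, and let $0<\alpha\le1/2$. Then $\Pr[\,|\iprod{\xi,v}|\le\alpha\,]\le\alpha\sqrt m$.
\end{lemma}

\begin{proof}
Take $v=e_1$ and $\xi=g/\norm g$, where $g=(g_1,g')$ is standard Gaussian. The event implies $|g_1|\le(2\alpha/\sqrt3)\norm{g'}$. The variable $g_1$ is independent of $g'$ and has density at most $1/\sqrt{2\pi}$. So the probability is at most $\sqrt{8/(3\pi)}\,\alpha\,\E\norm{g'}\le\alpha\sqrt m$.
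\end{proof}

\end{document}
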